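# Exact Learning Exponents of Least-Squares $l^q$-Regularized Regression With Rough Targets and Non-Identical, Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Guo and Ye bounded the error of truncated kernel least squares with penalty $\lambda\|f\|_K^q$. Their samples are bounded and $\beta$-mixing of polynomial order $\gamma$, with marginals that converge exponentially in the dual of a Hölder space. Under their hypotheses with source exponent $0<r<1/2$, we determine the exact worst-case learning exponent of this algorithm at failure probability of order $m^{-a}$, $0\le a<\gamma$. The worst case ranges over kernels as well as distributions. The lower bound for optimal tuning holds even if $q$ and $\lambda$ are chosen with knowledge of the sample and the target. On an open set of parameters, the exponent of Guo and Ye for $q=2$ cannot be improved for this algorithm, although a median of several runs converges polynomially faster. For sufficiently rough targets, we also show that one non-identical sample can lower the exponent, and that the choice of $q$ changes the tail of the error.

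**INDEX TERMS** Lower bound, learning rate, penalty exponent, drift error, $\beta$-mixing, confidence level.

## I. INTRODUCTION

Let $(X,d)$ be a compact metric space and $Y=[-1,1]$. We observe $z_i=(x_i,y_i)$, $1\le i\le m$. The input $x_i$ has law $\rho_X^{(i)}$, and the conditional law $\rho(\cdot|x)$ of $y_i$ given $x_i=x$ does not depend on $i$. Its mean is the regression function $f_\rho$. With $\pi$ denoting truncation to $[-1,1]$, the error of a function $f$ is
$$\mathcal R(f)=\|\pi f-f_\rho\|_{\rho_X}^2,$$
where $\rho_X$ is the limit of the input laws and the norm is that of $L^2_{\rho_X}$.

Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the algorithm is
$$f_{z,\lambda}\in\arg\min_{f\in\mathcal H_K}\{\mathcal E_z(f)+\lambda\|f\|_K^q\},\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{1}$$
If there are several global minimizers, any measurable choice is allowed.

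For i.i.d. samples, Mendelson and Neeman [2] analyzed subquadratic penalties. Steinwart, Hush and Scovel [3] obtained optimal rates that do not depend on $q$, assuming an interpolation inequality for the supremum norm. For rough targets and general bounded kernels, the high-probability rate of Fischer and Steinwart [4] is slower than the classical one. Zhang *et al.* [5] removed this loss for Sobolev kernels. For a norm-constrained estimator, Page and Grünewälder [6] avoided it in expectation, but their high-probability result assumes approximation in the supremum norm.

The closest earlier lower bound is due to Mourtada, Vaškevičius and Zhivotovskiy [7]. They showed that truncated linear least squares can be optimal in expectation and poor in deviation. Their result concerns excess risk over a linear class, with no penalty or source condition. We take from it the idea that truncation does not protect against points of high leverage.

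For dependent samples, Feng [8] studied (1), and Guo and Ye [1] combined the blocks of Yu [9] with the non-identical sampling of Smale and Zhou [10]. Deb and Mukherjee [11] and Ziemann *et al.* [12] later showed, under other assumptions, that blocking need not reduce the rate.

*Definition 1:* Let $\sigma_i^j$ be generated by $z_i,\dots,z_j$. The process is polynomially $\beta$-mixing of order $\gamma>0$ if
$$\beta(k):=\sup_{j\ge1}\mathbb E\sup_{U\in\sigma_{j+k}^\infty}|\mathbb P(U|\sigma_1^j)-\mathbb P(U)|\le Ak^{-\gamma},\qquad k\ge1.\tag{2}$$
We use $\gamma=\infty$ to mean independence.

Let $\|f\|_{C^s}$ be the sum of the supremum norm and the Hölder seminorm of order $s\in(0,1]$. As in [1], we assume for some $\alpha\in(0,1)$ that
$$\Big|\int f\,d\rho_X^{(i)}-\int f\,d\rho_X\Big|\le A\alpha^i\|f\|_{C^s},\qquad f\in C^s(X),\ i\ge1.\tag{3}$$

Both the drift estimate and the sample estimate of [1] contain the squared norm of a function approximating $f_\rho$. This norm diverges for rough targets, and one might expect truncation to make both terms unnecessary. We show that both reflect real failures of the algorithm, and we compute their exact cost.

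Section II states the results. Sections III and IV give the upper and lower estimates, Section V proves the theorems, and Section VI discusses their scope.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

Let $B_1$ be the unit ball of $\mathcal H_K$. Let $\mathcal N_2$ denote the covering number in the normalized empirical $l^2$ metric, maximized over all finite samples. The remaining hypotheses of [1] are
$$\|K_x\|_K\le A,\qquad \|K_x-K_{x'}\|_K\le A\,d(x,x')^s,\tag{4}$$
$$\log\mathcal N_2(B_1,\epsilon)\le A\epsilon^{-p}\quad(\epsilon>0),\tag{5}$$
$$\|\rho(\cdot|x)-\rho(\cdot|x')\|_{(C^s(Y))^*}\le A\,d(x,x')^s,\tag{6}$$
$$f_\rho=L_K^rg\ \text{ in }L^2_{\rho_X},\qquad\|g\|_{\rho_X}\le A.\tag{7}$$
Here $K_x=K(x,\cdot)$, $L_K$ is the integral operator of $K$ on $L^2_{\rho_X}$, and $0<p<2$. **We assume $0<r<1/2$ throughout.**

A *model* consists of a space, a kernel and a sampling process. Let $\mathcal M$ be the class of models satisfying (2)–(7), where $A$ is fixed and sufficiently large in terms of $r,p,\gamma,\alpha$. Let $\mathcal M_0$ be the subclass with $\rho_X^{(i)}=\rho_X$ for all $i$. Constants $c,C>0$ depend on fixed parameters, never on $m$ or the model.

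For $0\le a<\gamma$, put
$$\kappa=\frac{4r}{1-2r},\qquad \nu=\min\Big\{\frac2{2+p},\frac\gamma{\gamma+1}\Big\},\qquad \zeta=\frac{\gamma-a}{\gamma+1}.\tag{8}$$
For $\gamma=\infty$ this means $\nu=2/(2+p)$ and $\zeta=1$. Note that $p\nu<1$ and $\kappa/(\kappa+2)=2r$. For $\lambda=m^{-\tau}$, define
$$\theta_1=\frac{\nu(q-p\tau)}{q-p\nu},\quad \theta_2=\frac{\kappa\tau}{\kappa+q},\quad \theta_3=\frac{\kappa\tau-qa}{\kappa+q},\quad \theta_4=\frac{\kappa-2a}{\kappa+2},\tag{9}$$
$$\Theta=\min\Big\{\zeta,\ \theta_1,\ \theta_2,\ \max\{2r\zeta,\min(\theta_3,\theta_4)\}\Big\}.\tag{10}$$

*Theorem 1:* Let $q>p\nu$, $0<\tau<q/p$, $\lambda=m^{-\tau}$ and $0\le a<\gamma$.

(i) For every $\varepsilon>0$,
$$\sup_{\mathcal M}\mathbb P\{\mathcal R(f_{z,\lambda})>m^{-\Theta+\varepsilon}\}=o(m^{-a}).$$

(ii) There is $c>0$ such that, for all large $m$,
$$\sup_{\mathcal M}\mathbb P\{\mathcal R(f_{z,\lambda})\ge cm^{-\Theta}\}\ge cm^{-a}.$$

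Both statements hold for $\mathcal M_0$ with $\theta_4$ replaced by $+\infty$.

The range of $q$ includes every $q\ge1$. To describe optimal tuning, put
$$\Phi(a)=\frac{\nu(\kappa-pa)}{\kappa+p\nu},\qquad \Theta^*=\min\Big\{\zeta,\ \Phi(0),\ \max\{2r\zeta,\min(\Phi(a),\theta_4)\}\Big\}.\tag{11}$$
Let $\mathcal R_*(z)$ be the infimum of $\mathcal R(f)$ over all minimizers $f$ of (1), all $q>0$ and all $\lambda>0$. No rule for selecting the parameters can have error below $\mathcal R_*(z)$.

*Theorem 2:* Let $0\le a<\gamma$.

(i) For every $q>p\nu$, we have $\Theta=\Theta^*$ when
$$\tau=\Theta^*+\frac{q(\nu-\Theta^*)}{p\nu}.\tag{12}$$

(ii) There is $c>0$ such that, for all large $m$,
$$\sup_{\mathcal M}\mathbb P\{\mathcal R_*(z)\ge cm^{-\Theta^*}\}\ge cm^{-a}.$$

(iii) For every $\varepsilon>0$, a pointwise median $\tilde f$ of a fixed number of runs of (1) on subsamples satisfies
$$\sup_{\mathcal M}\mathbb P\{\mathcal R(\tilde f)>m^{-\Phi(0)+\varepsilon}\}=o(m^{-a}).$$

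Parts (i) and (ii) hold for $\mathcal M_0$ with $\theta_4$ replaced by $+\infty$.

The models in these lower bounds depend on $m$. The principal obstruction also occurs in a fixed model.

*Theorem 3:* Let $0\le a<\gamma$ and $\psi(a)=\max\{2r\zeta,\ 2r-(1-2r)a\}$. There is a single model in $\mathcal M$ such that, for infinitely many $m$,
$$\mathbb P\Big\{\mathcal R_*(z)\ge \frac{m^{-\psi(a)}}{\log m}\Big\}\ge\frac{m^{-a}}{\log m}.$$

These theorems have three consequences.

**The exponent of [1] is sometimes optimal.** For finite $\gamma$, $0<a<\gamma$, $1\le q\le2$ and $\delta\ge4Am^{-a}$, the bound of [1] at confidence $1-\delta$ is $O(m^{-\theta_{GY}}\log(8/\delta))$, where
$$\theta_{GY}=2r\min\Big\{\frac q{2rq-2r+2},\frac{\zeta q}{2rq-4r+2},\frac{\zeta q}{rq(2+p)+p}\Big\}.$$
Suppose that $q=2$ and
$$\zeta\le\frac1{1+r},\qquad 4r+2rp+p\le2,\qquad 2r(1-\zeta)\le(1-2r)a.\tag{13}$$
Then $\theta_{GY}=2r\zeta=\psi(a)$. No exponent $\theta'>\theta_{GY}$ is possible, even with a constant that depends on the model. Indeed, choose $a'<a$ with $\psi(a')<\theta'$. Theorem 3 for $a'$ contradicts the improved bound at $\delta=4Am^{-a}$.

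For example, (13) holds strictly for $r=1/8$, $p=1$, $\gamma=3$, $a=1$. The best exponent of (1) is then $1/8$, whereas the median attains every exponent below $1/3$. Elsewhere the bound of [1] can be improved substantially. For $r=2/5$, $p=1$, $\gamma=3$, $q=2$ and $a\to0$, we have $\theta_{GY}\to6/17$ and $\Theta^*\to8/13$.

**One sample can change the exponent.** Let the samples be independent and $2r+p/2<1$. For identical marginals and $a=0$, the optimal exponent is the classical $4r/(4r+p)>2r$. Under (3) it is only $2r$, and our example changes only the law of $z_1$. Even for i.i.d. samples, $\Theta^*=2r$ for large $a$. Hence $2r$, the exponent in [4] for general bounded kernels, cannot be increased in any bound for (1) that is uniform over $\mathcal M_0$, valid for all $\delta$, and polylogarithmic in $1/\delta$.

**The exponent $q$ affects the tail.** Let the samples be i.i.d. and $2r+p/2<1$. The unique optimal choice for $a=0$ is $\tau=\Phi(0)(1+q/\kappa)$. With this choice, (10) becomes
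$$\Theta=\max\Big\{2r,\ \frac{4r}{4r+p}-\frac{qa}{\kappa+q}\Big\}.$$
All $q>p\nu$ give the same exponent at fixed confidence. For small $a>0$, a smaller $q$ is strictly better.

We now decompose the error. We have $\lambda\|f_{z,\lambda}\|_K^q\le\mathcal E_z(0)\le1$, so $\|f_{z,\lambda}\|_K\le m^{1/p}$. Truncation does not increase $\mathcal E_z$. Therefore, for any $f_R\in\mathcal H_K$,
$$\mathcal R(f_{z,\lambda})\le\mathcal S_1+2\mathcal S_2+2\lambda\|f_R\|_K^q,\tag{14}$$
where
$$\mathcal S_1=\sup_{\|f\|_K\le m^{1/p}}\big\{\mathcal R(f)-2[\mathcal E_z(\pi f)-\mathcal E_z(f_\rho)]-2\lambda\|f\|_K^q\big\},\qquad \mathcal S_2=\mathcal E_z(f_R)-\mathcal E_z(f_\rho).$$
The comparison function $f_R$ will be chosen according to the confidence level.

## III. ESTIMATES FOR THE UPPER BOUNDS

### A. ESTIMATES FOR THE APPROXIMATION AND DRIFT ERRORS

*Proposition 1:* For each $R\ge1$ there is $f_R\in\mathcal H_K$ with $\|f_R\|_K\le AR$ and $\|f_R-f_\rho\|_{\rho_X}^2\le A^2R^{-\kappa}$.

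*Proof:* Project $f_\rho$ onto the eigenspaces of $L_K$ with eigenvalues at least $\mu=R^{-2/(1-2r)}$. By (7), the projection has a representative in $\mathcal H_K$ of squared norm at most $A^2\mu^{2r-1}$. Its squared error is at most $A^2\mu^{2r}$. ■

*Proposition 2:* There is $i_0=O(\log m)$ such that
$$\Big|\mathbb EF(x_i)-\int F\,d\rho_X\Big|\le m^{-a-2}\qquad(i>i_0)$$
whenever $F=(f-f_\rho)^2$ or $F=(\pi f-f_\rho)^2$ with $\|f\|_K\le Am^{1/p}$. In $\mathcal M_0$ we may take $i_0=0$.

*Proof:* Testing (6) on $y\mapsto y$ gives $\|f_\rho\|_{C^s}\le C$. By (4), $\|\pi f\|_{C^s}\le\|f\|_{C^s}\le2A\|f\|_K$. Thus $\|F\|_{C^s}\le Cm^{2/p}$, and the claim follows from (3). ■

### B. ESTIMATES FOR THE SAMPLE ERROR

In the next two lemmas, $\mathcal G$ is a countable class of measurable functions bounded by $1$, with $\log\mathcal N_2(\mathcal G,\epsilon)\le H\epsilon^{-p}$. A single function has $H=0$. The other classes we use are separable in the supremum norm, so countability is no restriction.

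We use Talagrand's inequality in the following form [13]. Let $Z$ be the supremum of the absolute values of countably many sums of independent centered terms. If the terms are bounded by $2$ and each sum has variance at most $V$, then $Z\le2\mathbb EZ+C(\sqrt{Vt}+t)$ with probability at least $1-e^{-t}$.

*Lemma 1:* Let $(\chi_i,W_i)$, $1\le i\le n$, be independent pairs with $\chi_i\in\{0,1\}$ and $\sum_i\mathbb E\chi_i\le\bar k$. Let $0<\omega<1$ and $t\ge1$. With probability at least $1-(2+\log_2n)e^{-t}$, all $g\in\mathcal G$ satisfy
$$\Big|\sum_i\big(\chi_ig(W_i)-\mathbb E\chi_ig(W_i)\big)\Big|\le\omega\sum_i\mathbb Eg^2(W_i)+C(\bar k^{1-\nu}H^\nu+t).\tag{15}$$

*Proof:* Fix $V\ge1$ and restrict all suprema to those $g$ with $\sum_i\mathbb Eg^2(W_i)\le V$. With independent random signs $\epsilon_i$, put
$$T=\mathbb E\sup_g\Big|\sum_i\epsilon_i\chi_ig(W_i)\Big|,\qquad \hat V=\sup_g\sum_i\chi_ig^2(W_i),\qquad k=\sum_i\chi_i.$$
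Symmetrization and contraction [14] give $\mathbb E\hat V\le V+8T$. Apply Dudley's entropy bound on the $k$ points with $\chi_i=1$, followed by the inequalities of Young and Jensen. For $0<\omega_1\le1/16$ this gives
$$T\le C\,\mathbb E\big[\hat V^{1/2}+H^{1/2}k^{p/4}\hat V^{(2-p)/4}\big]\le\omega_1\mathbb E\hat V+C\big(1+\bar k^{\frac p{2+p}}H^{\frac2{2+p}}\big).$$
Also $T\le\bar k$. Since $\nu\le2/(2+p)$, the minimum of $\bar k$ and $\bar k^{p/(2+p)}H^{2/(2+p)}$ is at most $\bar k^{1-\nu}H^\nu$. Hence
$$T\le2\omega_1V+C(1+\bar k^{1-\nu}H^\nu).$$

The supremum of the left side of (15) has mean at most $2T$. For small $\omega_1$, Talagrand's inequality bounds it by $\omega V/2+C(\bar k^{1-\nu}H^\nu+t)$ outside probability $e^{-t}$. A union bound over $V=1,2,4,\dots,2^{\lceil\log_2n\rceil}$ proves (15). ■

Write $P_zg=\frac1m\sum_ig(z_i)$ and $\bar Pg=\mathbb EP_zg$.

The blocking lemma [9] concerns $n$ successive groups of samples separated by at least $k$. It says that their joint law is within total variation distance $(n-1)\beta(k)$ of the product of their laws. It follows from the definition of $\beta$ by induction and does not need stationarity. We apply it at several nested scales, a device also used in [15].

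*Lemma 2:* Assume (2), and let $\varepsilon>0$ and $0<\omega<1$. There are $C,\varepsilon'>0$, independent of $\mathcal G$ and $H$, such that outside probability $Cm^{-a-\varepsilon'}$,
$$|P_zg-\bar Pg|\le\omega\bar Pg^2+Cm^\varepsilon\{(H/m)^\nu+m^{-\zeta}\}\qquad\text{for all }g\in\mathcal G.\tag{16}$$

*Proof:* Put $t=(a+3)\log m$. For $\gamma=\infty$, use Lemma 1 with $\chi_i=1$.

Otherwise let $\sigma=\min(\varepsilon,\zeta)/4$ and $b=\lceil m^\sigma\rceil$. Let $J$ be the least integer with $b^J\ge m^{1-\zeta+\sigma}$. Then $J\le1+1/\sigma$, and $b^J\le2m^{1-\zeta+2\sigma}\le m$ for large $m$.

Partition $\{1,\dots,m\}$ according to the parities of $\lfloor(i-1)/b^j\rfloor$, $0\le j\le J$. The number of classes is bounded, so it suffices to treat the sum over one class $I$. Call a nonempty set $I\cap((k-1)b^j,kb^j]$ a $j$-block. Distinct $j$-blocks are more than $b^j$ apart, and a $(j+1)$-block contains at most $b$ of them.

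Let $z^{(j)}$ be a vector indexed by $I$ whose $j$-blocks are independent, each with the law of the corresponding block of $z$. By the blocking lemma, we can couple $z^{(J)}$ with $(z_i)_{i\in I}$ so that they agree outside probability
$$Cmb^{-J(1+\gamma)}\le Cm^{-a-\sigma}.$$
Next construct $z^{(j)}$ from $z^{(j+1)}$ for $j=J-1,\dots,0$, using a maximal coupling independently inside each $(j+1)$-block. The indicator $\chi_i$ of $z_i^{(j+1)}\ne z_i^{(j)}$ then satisfies $\mathbb E\chi_i\le Ab^{1-j\gamma}$. Moreover,
$$g(z_i^{(j+1)})-g(z_i^{(j)})=\chi_ig(z_i^{(j+1)})-\chi_ig(z_i^{(j)}).$$
The two terms on the right have equal means, because the left side has mean zero.

Split $I$ into residue classes modulo $b^{j+1}$. Within one residue class the triples $(\chi_i,z_i^{(j+1)},z_i^{(j)})$ are independent, and we may take $\bar k=2Amb^{-j(1+\gamma)}$. Apply Lemma 1 to both terms, with $\omega/(2J+1)$ in place of $\omega$. After summing over residues and dividing by $m$, the remainder is at most
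$$Cb\cdot b^{j[1-(1+\gamma)(1-\nu)]}(H/m)^\nu+Cb^Jt/m\le Cm^\varepsilon\{(H/m)^\nu+m^{-\zeta}\},$$
because $(1+\gamma)(1-\nu)\ge1$.

The coordinates of $z^{(0)}$ are independent, so Lemma 1 gives the same bound for their centered sum. Telescoping over $j$ proves (16). We used Lemma 1 $O(m)$ times, with total failure probability $O(m^{-a-1})$. ■

*Proposition 3:* Let $q,\tau$ be as in Theorem 1, let $\varepsilon>0$ and $1\le R\le m^{1/p}$, and take $f_R$ from Proposition 1. With probability $1-o(m^{-a})$, uniformly over the models,
$$\mathcal S_1\le Cm^\varepsilon(m^{-\theta_1}+m^{-\nu}+m^{-\zeta}),\tag{17}$$
$$\mathcal S_2\le Cm^\varepsilon\Big(m^{-\zeta}+\min\Big\{R^{-\kappa}+R^2m^{-\zeta},\ m^aR^{-\kappa}+\frac{i_0R^2}m\Big\}\Big).\tag{18}$$

*Proof:* Let $g_f=\frac14[(\pi f(x)-y)^2-(f_\rho(x)-y)^2]$. Then
$$|g_f|\le1,\qquad|g_f-g_{f'}|\le|f-f'|,\qquad \bar Pg_f^2\le\bar P(\pi f-f_\rho)^2=4\bar Pg_f.$$
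By (5), the class of $g_f$ with $\|f\|_K\le2^j$ has $H\le C2^{jp}$. Apply Lemma 2 to $O(\log m)$ such classes, with $\omega=1/8$ and a small $\varepsilon_1$ in place of $\varepsilon$. Proposition 2 gives $\mathcal R(f)\le4\bar Pg_f+C(i_0+1)/m$. Thus, for all $\|f\|_K\le m^{1/p}$,
$$\mathcal R(f)\le2[\mathcal E_z(\pi f)-\mathcal E_z(f_\rho)]+Cm^{\varepsilon_1}\{m^{-\nu}(1+\|f\|_K^{p\nu})+m^{-\zeta}\}.$$
Since $q>p\nu$,
$$\sup_{x\ge0}\{Cm^{\varepsilon_1-\nu}x^{p\nu}-2m^{-\tau}x^q\}\le Cm^{-\theta_1+\varepsilon_1q/(q-p\nu)}.$$
This proves (17).

For (18), let $h=f_R-f_\rho$. Then $|h|\le CR$, and $\bar Ph^2\le C(R^{-\kappa}+i_0R^2/m+1/m)$ by Propositions 1 and 2. Put $g=\frac12h\mathbf 1_{\{|h|\le1\}}(y-f_\rho)$. Separating the cases $|h|\le1$ and $|h|>1$ gives
$$\mathcal S_2=P_zh^2-2P_z[h(y-f_\rho)]\le5P_zh^2+4|P_zg|.$$
Here $|g|\le1$, $\bar Pg=0$ and $g^2\le h^2$. Lemma 2 with $H=0$, applied to $g$ and to $h^2/(CR)^2$, yields
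$$|P_zg|\le\bar Ph^2+Cm^{\varepsilon-\zeta},\qquad P_zh^2\le2\bar Ph^2+CR^2m^{\varepsilon-\zeta}.$$
This gives the first entry of the minimum.

For the second entry, the first $i_0$ samples contribute at most $Ci_0R^2/m$ to $P_zh^2$. By Markov's inequality, the others contribute at most $m^{a+\varepsilon}(A^2R^{-\kappa}+m^{-a-2})$ outside probability $m^{-a-\varepsilon}$. ■

## IV. ESTIMATES FOR THE LOWER BOUNDS

### A. CONSTRUCTION OF ADMISSIBLE MODELS

In this section $X$ is finite and distinct points are at distance $1$. The space $\mathcal H_K$ is of one of the following two types, or a direct sum of one of each on disjoint sets:

- a space with an orthonormal basis of at most two functions bounded by $1$;
- the space with kernel $N^{1-2/p}\mathbf 1_{\{j=k\}}$ on $\{1,\dots,N\}$, extended by zero.

Conditions (4) and (6) are then immediate. For the second type and any empirical measure, $B_1$ is an ellipsoid whose $j$th semiaxis is at most $N^{1/2-1/p}j^{-1/2}\le j^{-1/p}$. Such ellipsoids have entropy at most $C\epsilon^{-p}$ [16]. Two further bounded directions change only $C$, so (5) holds.

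To check (7), we use Hölder's inequality in the eigenbasis of $L_K$:
$$\|L_K^{-r}f\|_{\rho_X}\le\|f\|_{\rho_X}^{1-2r}\|f\|_K^{2r}=\big(\|f\|_{\rho_X}^2\|f\|_K^\kappa\big)^{(1-2r)/2},\qquad f\in\mathcal H_K.\tag{19}$$

Our processes occasionally repeat one value for a long time, as do classical extremal examples in mixing theory [17]. An *$(L,w)$-layer* divides the positive integers into consecutive intervals of length $L$. Each interval is independently active with probability $w$. An active interval carries one independently drawn pair $(x,y)$, repeated at all its times. Given independent layers in an order of priority, $z_i$ is the pair carried by the first layer active at time $i$. If none is active, $z_i$ is a default pair.

The marginals of this process are identical. In one layer, a past and a future at distance $k$ share at most one interval, and they share none if $k\ge L$. The coefficient of the layer is therefore at most $2w\mathbf 1_{\{k<L\}}$. Coefficients are subadditive over independent layers. So (2) holds for a bounded number of layers if each has $L=1$ or $w\le CL^{-\gamma}$. Replacing $z_1$ by an independent pair with the prescribed conditional law preserves (2), and (3) then holds for $A\ge2/\alpha$.

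The *rare layer* has parameters $(L,w)$ given by
$$L=\lceil m^{1-\zeta}\rceil,\qquad u=\frac L{20m},\qquad w=um^{-a}.\tag{20}$$
It is admissible, since $\zeta+a=\gamma(1-\zeta)$ for finite $\gamma$, and $L=1$ for $\gamma=\infty$. Let $\Omega$ be the event that exactly one of its active intervals meets $[1,m]$, and that this interval lies in $[2,m]$. For large $m$,
$$\mathbb P(\Omega)\ge(\lfloor m/L\rfloor-1)\,w\,(1-w)^{\lceil m/L\rceil}\ge cm^{-a}.\tag{21}$$

### B. ESTIMATES FOR A RARE BLOCK AND AN EARLY SAMPLE

The main example has three points and no noise. Let $0<\eta\le u^{2r}$, and put
$$D=\sqrt{\eta/u},\qquad R=(m^{-a}\eta)^{-1/\kappa}.$$
The restriction on $\eta$ is equivalent to $\eta D^\kappa\le1$, so $D\le R$. Define the outputs and an orthonormal basis $e_1,e_2$ of $\mathcal H_K$ as follows.

| | $\xi_0$ | $\xi_1$ | $\xi_2$ |
|---|---|---|---|
| $y=f_\rho$ | $\sqrt\eta$ | $0$ | $0$ |
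| $e_1$ | $\sqrt u$ | $1$ | $0$ |
| $e_2$ | $0$ | $D/R$ | $1$ |

The default pair is $(\xi_0,\sqrt\eta)$, and the rare layer carries $(\xi_1,0)$. Thus $f_\rho=De_1-Re_2$ in $L^2_{\rho_X}$. Moreover,
$$\|De_1\|_{\rho_X}^2\le\eta+wD^2\le2\eta\le2D^{-\kappa},\qquad\|Re_2\|_{\rho_X}^2\le wD^2=R^{-\kappa}.$$
Applying (19) to each term proves (7). This uses only $\rho_X(\xi_1)\le w$ and $\rho_X(\xi_2)=0$.

*Proposition 4:* Suppose that at least $L$ samples lie at $\xi_1$, and that either
$$\text{(a) }\ \lambda(R/4)^q\ge\eta,\qquad\text{or}\qquad\text{(b) }\ z_1=(\xi_2,0)\ \text{ and }\ R^2\ge16m\eta.$$
Then every minimizer $f$ of (1) satisfies $|f(\xi_0)|\le\sqrt\eta/2$. In particular, $\mathcal R(f)\ge\rho_X(\xi_0)\eta/4$.

*Proof:* Write $f=t_1e_1+t_2e_2$. Its objective value is at most $\mathcal E_z(0)\le\eta$. The samples at $\xi_1$ give $20uf(\xi_1)^2\le\eta$, so $|f(\xi_1)|\le D/4$.

In case (a) we have $\lambda|t_2|^q\le\eta$, and in case (b) we have $t_2^2/m\le\eta$. Either way $|t_2|\le R/4$. Hence
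$$|t_1|\le|f(\xi_1)|+|t_2|D/R\le D/2,$$
and $|f(\xi_0)|=|t_1|\sqrt u\le\sqrt\eta/2$. ■

The error occurs at $\xi_0$, where the prediction is too small, so truncation cannot repair it.

### C. ESTIMATES FOR THE BIAS AND THE NOISE

*Proposition 5:* (i) For $0<\eta\le1$ there is a model in $\mathcal M_0$ on $\{\xi_0\}$, with output $\sqrt\eta$, in which every minimizer satisfies $|f(\xi_0)|\le\sqrt\eta/2$ whenever $\lambda\ge2^q\eta^{1+q/\kappa}$.

(ii) For large $m$ there is a model in $\mathcal M_0$ with $\mathbb P\{\mathcal R_*(z)\ge cm^{-\zeta}\}\ge cm^{-a}$.

*Proof:* (i) Let $R=\eta^{-1/\kappa}$ and take the single basis function $e=\sqrt\eta/R$. Then $f_\rho=Re$ satisfies (7) by (19). A minimizer $te$ has $\lambda|t|^q\le\eta$, so $|t|\le R/2$.

(ii) Let $X=\{o,\xi\}$, with basis function $\mathbf 1_{\{\xi\}}$ and default pair $(o,0)$. The rare layer has priority and carries $(\xi,-1)$. A $(1,4u)$-layer carries $(\xi,1)$. Since $4u(1-w)\ge3u\ge3w$, we have $f_\rho(\xi)\ge1/2$ and $\rho_X(\xi)\ge3u$. Condition (7) follows from (19).

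By Markov's inequality, the second layer is active at most $L$ times in $[1,m]$ with probability at least $4/5$. This event is independent of $\Omega$. When both occur, the outputs at $\xi$ have nonpositive sum. Every minimizer, for every $q$ and $\lambda$, then has $f(\xi)\le0$, and its error is at least $3u/4$. ■

For the last example, fix $0<\theta<\nu$ and $0<c_0\le1$, and put
$$\eta=c_0m^{-\theta},\qquad R=(m\eta^{1/\nu})^{1/p}.$$
If $\nu=2/(2+p)$, let $(\ell,v)=(1,1/4)$. Otherwise let $(\ell,v)=(\lceil\eta^{-1/\gamma}\rceil,\eta)$. Take the diagonal kernel of Section IV-A with $N=\lceil m\eta/\ell\rceil$.

The *noise layer* is an $(\ell,v)$-layer carrying a uniform point of $\{1,\dots,N\}$ and an independent uniform sign. It is admissible, and $f_\rho=0$ on these points.

*Proposition 6:* Suppose that the noise layer has priority on a fixed set of at least $m/2$ of the times $1,\dots,m$ and is ignored at the other times. Suppose that all samples not supplied by it lie where the kernel vanishes. There is $c_1>0$, independent of $c_0$, such that the following holds for large $m$. With probability at least $c_1$, every minimizer of (1) with $\lambda R^q\le c_1\eta$ satisfies
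$$\frac vN\sum_{j=1}^N(\pi f(j))^2\ge c_1\eta.$$

*Proof:* Since $\theta<\nu$, we have $m\eta/\ell\to\infty$, so $N\asymp m\eta/\ell$. Put $h=\sqrt{\eta/v}$. For large $m$, both choices of $(\ell,v)$ give $h\le1$ and $hN^{1/p}\asymp R$.

Let $\ell_k\le\ell$ be the number of retained times in the $k$th interval. There are at most $2m/\ell$ intervals, so Cauchy–Schwarz gives $m\ell/8\le\sum_k\ell_k^2\le m\ell$. Put $S_j=\frac1m\sum_{i:x_i=j}y_i$. Independence and symmetry give
$$\mathbb ES_j^2=\frac v{Nm^2}\sum_k\ell_k^2\asymp\frac{v\eta}{N^2},\qquad \mathbb ES_j^4\le3(\mathbb ES_j^2)^2+\frac{v\ell^3}{Nm^3}\le C(\mathbb ES_j^2)^2,$$
where the last step uses $\eta\le v$. By Hölder's inequality, $\mathbb E|S_j|\ge c\sqrt{v\eta}/N$. Also $\mathbb E(\sum_j|S_j|)^2\le Cv\eta$.

Let $\hat v$ be the fraction of samples in $\{1,\dots,N\}$. By the Paley–Zygmund inequality and Markov's inequality with a large constant, with probability at least $c$,
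$$\sum_j|S_j|\ge c\sqrt{v\eta},\qquad\sum_jS_j^2\le\frac{Cv\eta}N,\qquad\hat v\le Cv.$$
On this event take $f^\circ(j)=th\operatorname{sgn}S_j$, with a small constant $t>0$. Then $\|f^\circ\|_K\le thN^{1/p}\le R$, and
$$\mathcal E_z(0)-\mathcal E_z(f^\circ)\ge(2ct-Ct^2)\eta=:2c_2\eta>0.$$
If $\lambda R^q\le c_2\eta$, comparison with $f^\circ$ shows that a minimizer $f$ satisfies
$$c_2\eta\le\mathcal E_z(0)-\mathcal E_z(f)\le2\sum_jS_jf(j)\le C\sqrt\eta\,\Big(\frac vN\sum_jf(j)^2\Big)^{1/2}.$$
Finally, $f=\pi f$. Otherwise truncation would reduce the norm for this diagonal kernel without increasing $\mathcal E_z$. ■

## V. ESTIMATES FOR THE LEARNING RATES

*Proof of Theorem 1:* We have $0<\Theta<\nu$, because $\theta_1<\nu$ if $\tau>\nu$, and $\theta_2<\nu$ if $\tau\le\nu$.

(i) By (17), $\mathcal S_1\le Cm^{-\Theta+\varepsilon}$. We choose $R$ according to two cases.

- If $\Theta\le2r\zeta$, take $R=m^{\Theta/\kappa}$. Then $R^{-\kappa}$ and $R^2m^{-\zeta}$ are at most $m^{-\Theta}$. So is $\lambda R^q$, since $\Theta\le\theta_2$.
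- Otherwise $\Theta\le\min(\theta_3,\theta_4)$, and we take $R=m^{(\Theta+a)/\kappa}$. Then $m^aR^{-\kappa}$, $\lambda R^q$ and $R^2/m$ are at most $m^{-\Theta}$. Only the last bound uses $\theta_4$, and it is not needed when $i_0=0$.

In both cases $1\le R\le\lambda^{-1/q}\le m^{1/p}$. By (14) and (18), $\mathcal R(f_{z,\lambda})\le Cm^{-\Theta+\varepsilon}\log m$ outside probability $o(m^{-a})$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) We give a model for whichever entry attains the minimum in (10).

If $\Theta=\zeta$, use Proposition 5(ii). If $\Theta=\theta_2$, use Proposition 5(i) with $\eta=cm^{-\theta_2}$.

If $\Theta=\theta_1$, use the noise layer with $\theta=\theta_1$ and a default pair $(o,0)$, where $K_o=0$. Then $\lambda R^q/\eta=c_0^{q/(p\nu)-1}$. This is at most $c_1$ for small $c_0$, so Proposition 6 applies.

In the remaining case, use the three-point model with $\eta=cm^{-\Theta}$ and small $c$. Since $\Theta\ge2r\zeta$, we have $\eta\le u^{2r}$. If $\Theta\ge\theta_3$, condition (a) of Proposition 4 holds. Otherwise $\Theta\ge\theta_4$, and condition (b) holds once we set $z_1=(\xi_2,0)$. Now apply (21). Only this last alternative leaves $\mathcal M_0$. ■

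*Proof of Theorem 2:* (i) Write $\theta=\Theta^*\in(0,\nu)$. The value (12) lies in $(0,q/p)$. Substitution gives $\theta_1=\theta$ and
$$\theta_2-\theta=\Lambda(\Phi(0)-\theta),\qquad\theta_3-\theta=\Lambda(\Phi(a)-\theta),\qquad\Lambda=\frac{q(\kappa+p\nu)}{p\nu(\kappa+q)}>0.$$
Replacing $\Phi(0),\Phi(a)$ by $\theta_2,\theta_3$ in (11) therefore preserves every comparison with $\theta$. Hence
$$\min\big\{\zeta,\ \theta_2,\ \max\{2r\zeta,\min(\theta_3,\theta_4)\}\big\}=\theta,\tag{22}$$
which proves (i).

(ii) We first reduce to $q=2$, as in [3]. A nonzero minimizer $f$ of (1) is a stationary point. It therefore solves the normal equation of the strictly convex problem
$$\min_{g\in\mathcal H_K}\{\mathcal E_z(g)+\mu\|g\|_K^2\}\tag{23}$$
with $\mu=\frac q2\lambda\|f\|_K^{q-2}$. It suffices to treat $f=0$ and the solutions of (23) for all $\mu>0$ on one event.

If $\theta=\zeta$, Proposition 5(ii) does this. Otherwise take $\tau$ from (12) with $q=2$. By (22), $\theta$ equals $\theta_2$ or the last entry. Accordingly, take the one-point or the three-point model, with its parameter $\eta$ equal to $\eta'=c'm^{-\theta}$. In the three-point model, replace $z_1$ exactly as in the proof of Theorem 1.

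Form the direct sum of this model with the noise model for $\theta$ and $c_0=1$. The rare layer, if present, has priority over the noise layer, and the default pair is $(\xi_0,\sqrt{\eta'})$. The result is admissible, with $\rho_X(\xi_0)\ge1/2$ and $\rho_X(j)\ge v/(2N)$. Problem (23) splits into a separate problem on each summand.

If the rare layer is present, condition on any realization of it in $\Omega$. The noise layer is ignored at no more than $L+1\le m/2$ times. Its parameters satisfy $\eta/R^2=m^{-\tau}$. By Proposition 6, with conditional probability at least $c_1$, the error is at least $cm^{-\theta}$ for all $\mu\le c_1m^{-\tau}$.

For all $\mu\ge c_1m^{-\tau}$, Proposition 5(i) or Proposition 4 applies to the other summand if $c'$ is small. It gives error at least $\eta'/8$. The function $f=0$ has error at least $\eta'/2$. Together with (21), this proves (ii).

(iii) We use the familiar median method for raising confidence; see [18]. For $\mathcal M_0$, the exponent $\Theta^*$ tends to $\Phi(0)$ as $a\to0$. Choose $a_1\in(0,\gamma)$ at which it exceeds $\Phi(0)-\varepsilon/3$. Fix an odd integer $k>4a/a_1$ and put $n=\lfloor m/(2k)\rfloor$. Run (1) on each window $((2j-1)n,2jn]$, $1\le j\le k$, tuned by (12) for $\mathcal M_0$, $a_1$ and sample size $n$.

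On these windows the factor in (3) is at most $A\alpha^n$. So Proposition 2 holds with $i_0=0$ for large $n$, and the upper bound for $\mathcal M_0$ applies. Call a run good if its error is at most $n^{-\Phi(0)+2\varepsilon/3}$. Each run is bad with probability at most $n^{-a_1}$. By the blocking lemma, more than $k/4$ runs are bad with probability at most
$$2^kn^{-a_1k/4}+k\beta(n)=o(m^{-a}).$$

Let $\tilde f$ be the pointwise median of the truncated runs $\pi f_j$. At each $x$, at least $k/2$ runs are at least as far from $f_\rho(x)$ as $\tilde f(x)$ is. Outside the event above, at least $k/4$ of them are good. Hence
$$(\tilde f-f_\rho)^2\le\frac4k\sum_{j\text{ good}}(\pi f_j-f_\rho)^2,$$
and integration proves (iii). ■

*Proof of Theorem 3:* Take $m_1$ large and $m_{k+1}=\lceil e^{m_k}\rceil$. For each $k$, take a copy $X_k$ of the three-point model with $m=m_k$ and $\eta_k=cm_k^{-\psi(a)}$. Since $\psi(a)=\max(2r\zeta,\theta_4)$, a small $c$ ensures $\eta_k\le u_k^{2r}$ and $R_k^2\ge16m_k\eta_k$. Multiply the outputs and both basis functions on $X_k$ by $2^{-k}$, and declare all the scaled basis functions orthonormal.

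Let $X=\{o\}\cup\bigcup_kX_k$, where $K_o=0$ and the output at $o$ is $0$. For distinct $x\in X_k$ and $x'\in X_l$, put $d(x,x')=\max(2^{-k},2^{-l})$, giving $o$ the index $\infty$. Then $X$ is compact, and (4) and (6) hold. The basis functions decay geometrically, so the entropy is $O(\log^2(1/\epsilon))$ as $\epsilon\to0$, which gives (5). By (19), the part of $f_\rho$ on $X_k$ has source norm at most $C2^{-k(1-2r)}$. Summing over $k$ gives (7).

Use independent rare layers $(L_k,w_k)$, with priority to the largest active index. This is well defined almost surely, since $\sum_kw_k\le1/2$. When no layer is active, independently draw the default pair of $X_k$ with probability $2^{-k}$. Finally, replace $z_1$ by an independent pair equal to the pair $(\xi_2,0)$ of $X_k$ with probability $2^{-k}$.

Then (3) holds. For $\gamma=\infty$ the samples are independent. For finite $\gamma$,
$$\beta(j)\le2\sum_{k:L_k>j}w_k\le Cj^{-\gamma}.$$
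So the model belongs to $\mathcal M$.

At $m=m_k$, consider three independent events:

- $z_1$ lies in $X_k$;
- $\Omega$ occurs for layer $k$;
- no higher layer is active during $[1,m_k]$.

The last has probability at least $1-m_k\sum_{l>k}w_l\ge1/2$. By (21), their intersection has probability at least $c2^{-k}m_k^{-a}$.

Problem (23) splits over the sets $X_k$, and the proof of case (b) of Proposition 4 is unaffected by the scaling. The point $\xi_0$ of $X_k$ has mass at least $2^{-k-1}$. On the intersection, $f=0$ and all solutions of (23) therefore have error at least $c8^{-k}\eta_k$. Since $8^k=o(\log m_k)$, the theorem follows. ■

## VI. CONCLUSION AND FURTHER DISCUSSION

For $0<r<1/2$, formula (11) gives the limit of any improvement of the exponent in [1] that is uniform under its hypotheses and keeps its algorithm. In the region (13), no improvement is possible even with constants that depend on the model. The cause is visible in the three-point example. A rare block restricts one direction of the hypothesis space, and either the penalty or a single early sample prevents a correction in the other.

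Our upper and lower bounds differ by a factor $m^\varepsilon$, so logarithmic factors remain undetermined. We have not treated $r\ge1/2$, and Theorem 3 holds only along a subsequence. The kernels in the lower bounds are constructed for the purpose, and the bounds need not persist under embedding assumptions such as that of [3]. It would be useful to know whether a standard kernel with an irregular input distribution can show the same behavior.
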